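# The Price of a Fading Memory: Sharp Regret Exponents for Online Performative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online performative optimization, a learner acts on samples from a hidden population that its own actions keep changing. Chen, Tang, Fang, and Hanasusanto proved that policy gradients attain $O(\sqrt T\log^2T)$ expected regret along a single trajectory, under a uniform Poisson inverse bound and exact gradient domination. We determine the correct power of the logarithm. Under the same assumptions, a first-order method based on tapered returns has regret $O(\sqrt T\log^{3/4}T)$, with no dependence on the dimension. No learner can improve this by more than a factor of order $(\log\log T)^{9/4}$, so $O(\sqrt T)$ regret is impossible. For a fixed bound on the differential value, the exponent of the Poisson constant falls from $5/2$ to $3/4$, which is also optimal. We then remove gradient domination and show that, with $p$ policy parameters, the minimax regret is $\Theta(\sqrt T\log^{p/4}T)$.

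## 1 Introduction

A decision that changes a population continues to affect rewards after it is made. Even if this influence fades geometrically, a learner with horizon $T$ must account for it over about $\log T$ steps. This paper measures the resulting cost.

We work in the model of Chen et al. (2026). The learner sees a fixed-size sample of a hidden population, draws an action from a parametric policy, and receives a reward. The dynamics are unknown and cannot be reset. Regret is measured against the best long-run average reward in the policy class. Their main result, Theorem 7.4, is

$$\mathbb E\,\mathrm{Reg}_T\le T\epsilon_{\rm geom}+O(\sqrt T\log^2T),$$

where $\epsilon_{\rm geom}$ is the error in a gradient-domination inequality. They give no lower bound, and the guarantee is linear in $T$ whenever $\epsilon_{\rm geom}>0$. This leaves a question:

*How much regret does the population's memory force on the learner, with and without gradient domination?*

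The first obstacle is to use the trajectory efficiently. The gradient estimator of Chen et al. spends a segment of length $n\asymp\log T$ on the score of a single action. We replace their random durations by deterministic weights on the rewards. One segment then estimates the objective, together with its derivatives, throughout a ball of radius about $n^{-1/2}$.

The second obstacle is to show that the remaining cost is necessary. Gradient domination gives the learner an ascent direction at every suboptimal policy, so an isolated optimum cannot simply be hidden. We instead build a narrow ridge with almost $\sqrt n$ hidden turns. Each turn must be learned separately, although the objective has no suboptimal stationary point.

We obtain three results.

- **A smaller dimension-free bound.** Under the assumptions of Chen et al., the regret is at most $T\epsilon_{\rm geom}+O(\sqrt T\log^{3/4}T)$ (Theorem 6.3). The dependence on the Poisson and domination constants improves polynomially, and the algorithm computes no second derivatives.
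- **Optimality of the exponent $3/4$.** Every learner incurs regret $\Omega(\sqrt T\log^{3/4}T/(\log\log T)^{9/4})$ on some instance with exact gradient domination (Theorem 7.1). This holds even with known dynamics and observed populations.
- **The exact rate without gradient domination.** For each fixed number $p$ of parameters, the minimax regret is $\Theta(\sqrt T\log^{p/4}T)$, with no linear term (Theorems 6.4 and 7.2).

## 2 Related Work

**Performative optimization and average reward.** Perdomo et al. (2020) introduced performative prediction, and Brown et al. (2022) studied its stateful form. The closest work is Chen et al. (2026), from which we take the model, the assumptions, and the randomized-block estimate in Proposition 4.1. For fully observed Markov decision processes, Ganesh et al. (2025) and Ganesh and Aggarwal (2025) prove $\tilde O(\sqrt T)$ regret up to approximation terms.

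**Variance-reduced policy gradients.** Our tracking recursion is the recursive momentum of Cutkosky and Orabona (2019), in the importance-weighted form of Huang et al. (2020). Zhang et al. (2020) combine such momentum with Frank–Wolfe steps, and Barakat et al. (2023) control importance weights through short steps. Dong et al. (2026) analyze importance-corrected momentum on one trajectory and obtain stationarity bounds with an error floor.

For discounted problems with resets, Cesani et al. (2026) prove $\tilde O(\epsilon^{-2})$ and $\Omega(\epsilon^{-2})$ sample bounds under gradient domination. Their upper bound is cubic in the domination constant, and our factor $\kappa^{3/2}$ is its regret counterpart. Their results leave logarithmic factors undetermined.

**Lower bounds.** Hidden paths are a classical source of hardness for local search (Aldous, 1983; Vavasis, 1993). Zhang et al. (2026) use a chain of hidden rooms along a clock coordinate to bound the cost of finding stationary points. Our instance must also satisfy exact gradient domination and arise from population dynamics with bounded constants. Hu and Wager (2023) show that hidden memory prevents parametric rates in off-policy evaluation. Our lower bounds allow the learner to collect its own data adaptively.

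**Global policy search.** Algorithm 2 combines optimism with importance sampling, as do Papini et al. (2019), and its bonus follows the minimax idea of Audibert and Bubeck (2009). The rate $\sqrt T\log^{p/4}T$ also appears in the lower bound of Scarlett et al. (2017) for squared-exponential kernel bandits. Theorem 7.2 uses the same standard disjoint-bump argument.

## 3 Problem Formulation

**Interaction model.** Outcomes and actions lie in compact metric spaces $\mathcal Z$ and $\mathcal A$. The population $\mu_t$ lies in a set $\mathcal D$ of laws on $\mathcal Z$, which is compact in the Wasserstein distance $W_1$ and has diameter $D$. The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, with diameter $D_\Theta>0$.

At time $t$, the learner picks $\psi_t\in\Theta$ and sees the empirical law $\hat\mu_t$ of $m$ independent samples from $\mu_t$. It draws $A_t\sim\pi_{\psi_t}(\cdot\mid\hat\mu_t)$ and receives $R_t\in[0,1]$. With $\mathcal H_t$ the full history before the batch,

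$$\mu_{t+1}=F(\mu_t,A_t),\qquad \mathbb E[R_t\mid\mathcal H_t,\hat\mu_t,A_t]=r(\mu_t,A_t).\tag{1}$$

The policy family is known, while $F$ and $r$ are not.

**Objective and regret.** For a fixed parameter $\theta$, let $P_\theta$ be the transition operator of the population and $\bar r_\theta(x)$ the expected reward at population $x$. Write $\mathbb E_x^\theta$ for expectation from $x$, and $J(\theta)$ for the long-run average reward. Then

$$\mathrm{Reg}_T=TJ^*-\sum_{t=0}^{T-1}R_t,\qquad J^*=\max_{\theta\in\Theta}J(\theta).\tag{2}$$

**Notation.** The letters $C,c$ denote positive absolute constants that may change between lines, and $C(q)$ depends only on $q$. Vectors carry the Euclidean norm and matrices the operator norm. For a random quantity, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$.

## 4 Regularity and Poisson Bounds

We use the assumptions of Chen et al. without change, writing $L_\mu$ for their constant $q$.

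**Assumption 1** (Environment). *For all populations $\mu,\nu$ and actions $a,a'$,*

$$W_1(F(\mu,a),F(\nu,a'))\le L_\mu W_1(\mu,\nu)+L_ad_{\mathcal A}(a,a'),$$
$$|r(\mu,a)-r(\nu,a')|\le L_rW_1(\mu,\nu)+L_ud_{\mathcal A}(a,a').$$

**Assumption 2** (Policy). *On a neighborhood of $\Theta$, the densities $\pi_\theta(\cdot\mid\xi)$ share a positive support and are twice continuously differentiable in $\theta$ as elements of $L^1$. On that support, $\|\nabla\log\pi_\theta\|\le G$ and $\|\nabla^2\log\pi_\theta\|\le M$. As functions of $\xi$ under $W_1$, the action law is $L_\pi$-Lipschitz in Wasserstein distance and $\nabla\pi_\theta(\cdot\mid\xi)$ is $L_B$-Lipschitz in $L^1$.*

**Assumption 3** (Poisson inverse). *For each $\theta\in\Theta$, the operator $I-P_\theta$ is invertible on Lipschitz functions modulo constants, and its inverse has norm at most $C_P$.*

Set

$$L_0=L_r+L_uL_\pi,\qquad H_0=DC_PL_0,\qquad H=\lceil1+2H_0\rceil,$$
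$$s=\lceil4\max\{1,C_P\}\rceil,\qquad Q_\theta=\frac1s\sum_{j=1}^sP_\theta^j .$$

Here $H_0$ bounds the differential value function. The upper bounds use the following published consequences.

**Proposition 4.1** (Chen et al., 2026, Section 4.2, Theorem 4.3, and Lemma 5.1). *Under Assumptions 1–3, $J$ is differentiable and does not depend on the initial population. For all $x\in\mathcal D$, $\theta\in\Theta$, and integers $N,b\ge1$,*

$$\Big|\mathbb E_x^\theta\sum_{t=0}^{N-1}(R_t-J(\theta))\Big|\le2H_0\le H,\tag{3}$$
$$|(Q_\theta^b\bar r_\theta)(x)-J(\theta)|\le DL_02^{-b}.\tag{4}$$

In Sections 5 and 6 we enlarge $G$, if necessary, so that $M\le G^2$ and $GD_\Theta\ge1$.

## 5 Estimation from Tapered Returns

Our goal is to extract a local model of $J$ from one trajectory segment. We first construct the model and bound its moments, then control its bias. Assumptions 1–3 are in force.

### 5.1 Construction of the estimator

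Define

$$b=\big\lceil3\log_2\big((DL_0+sG^2D_\Theta^2)T^3\big)\big\rceil,\qquad n=sb,\qquad \rho=\frac1{G\sqrt n},\qquad\sigma=\sqrt{\frac Hn}.\tag{5}$$

Let $U$ be the sum of $b$ independent uniform variables on $\{1,\dots,s\}$ and one more independent uniform variable on $\{0,\dots,n-1\}$. The algorithm uses only the law of $U$, which is supported on $\{0,\dots,2n-1\}$. The first $b$ summands remove bias, and the last spreads the weight over many rewards.

A *record at $\vartheta$* consists of $3n$ interactions under $\pi_\vartheta$. The average of its first $n$ rewards is the baseline $\hat J$. Index the other steps by $t=0,\dots,2n-1$, and put

$$\bar R=\sum_{t=0}^{2n-1}\Pr(U=t)R_t,\qquad
\Lambda(\theta)=\prod_{t=0}^{2n-1}\frac{\pi_\theta(A_t\mid\hat\mu_t)}{\pi_\vartheta(A_t\mid\hat\mu_t)},\qquad
\hat f(\theta)=\hat J+(\bar R-\hat J)\Lambda(\theta).\tag{6}$$

We call $\bar R$ the *tapered return*. Its mean under $\pi_\theta$ from population $x$ is

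$$f_x(\theta)=\sum_t\Pr(U=t)(P_\theta^t\bar r_\theta)(x)=\frac1n\sum_{j=0}^{n-1}(P_\theta^jQ_\theta^b\bar r_\theta)(x).\tag{7}$$

### 5.2 Moments and bias

**Proposition 5.1** (Mean and moments). *Let $x$ be the population at the end of the baseline segment. Given the history at that time, $\hat f(\theta)$ and $\nabla\hat f(\theta)$ have means $f_x(\theta)$ and $\nabla f_x(\theta)$.*

*Given the history before the record, for every $q\ge2$ and $\theta\in\Theta$ with $\|\theta-\vartheta\|\le\rho$,*

$$\|\hat f(\theta)-J(\vartheta)\|_q+\rho\|\nabla\hat f(\theta)\|_q+\rho^2\|\nabla^2\hat f(\theta)\|_q\le C(q)\sigma.\tag{8}$$

*Moreover, for all $x$ and $\theta\in\Theta$,*

$$\|\nabla f_x(\theta)\|\le C\sigma/\rho,\qquad\|\nabla^2f_x(\theta)\|\le C\sigma/\rho^2.\tag{9}$$

The proof is in Appendix A.2. For fixed structural constants, the gradient and Hessian of $\hat f$ have second moments $O(1)$ and $O(b)$. The corresponding bounds of Chen et al. are $O(b)$ and $O(b^3)$, for segments of the same order of length.

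Frank–Wolfe steps use gradients only along feasible directions. We therefore measure gradient errors by the seminorm

$$|g|_\Theta=\max_{v,v'\in\Theta}\langle g,v-v'\rangle\le D_\Theta\|g\|.$$

**Proposition 5.2** (Uniform bias). *There is $\varepsilon\le CT^{-3}$ such that $|f_x(\theta)-J(\theta)|\le\varepsilon$ and $|\nabla f_x(\theta)-\nabla J(\theta)|_\Theta\le\varepsilon$ for all $x$ and $\theta$.*

The proof is in Appendix A.3. It obtains the gradient bound from (4) by interpolation.

## 6 Policy Optimization and Regret

We first use gradient domination to obtain a dimension-free bound. We then remove that assumption at the cost of dependence on $p$.

### 6.1 Gradient domination and policy updates

**Assumption 4** (Gradient domination). *For known $\kappa\ge1$, some $\epsilon_{\rm geom}\ge0$, and all $\theta\in\Theta$,*

$$J^*-J(\theta)\le\kappa\,\mathcal G(\theta)+\epsilon_{\rm geom},\qquad\mathcal G(\theta)=\max_{v\in\Theta}\langle\nabla J(\theta),v-\theta\rangle.\tag{10}$$

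*The learner can measurably maximize linear functions over $\Theta$.*

Number the epochs from $k_0=\lceil2\kappa D_\Theta/\rho\rceil$, and set $\alpha_k=k_0/k$ and $\eta_k=2\kappa/(k+1)$. Both lie in $(0,1]$.

---

**Algorithm 1** Frank–Wolfe updates with tapered returns

Choose $\theta_{k_0-1}=\theta_{k_0}\in\Theta$ and set $g_{k_0-1}=0$. For $k=k_0,k_0+1,\dots$, stopping after $T$ interactions:

1. Collect a record at $\theta_k$ and form $\hat f_k$ by (6).
2. Set $g_k=\nabla\hat f_k(\theta_k)+(1-\alpha_k)\big(g_{k-1}-\nabla\hat f_k(\theta_{k-1})\big)$.
3. Choose $v_k\in\arg\max_{v\in\Theta}\langle g_k,v\rangle$ and set $\theta_{k+1}=\theta_k+\eta_k(v_k-\theta_k)$.

---

The schedule keeps consecutive iterates within the range of (8):

$$\|\theta_{k+1}-\theta_k\|\le\eta_kD_\Theta\le\rho\alpha_{k+1}\le\rho.\tag{11}$$

**Lemma 6.1** (Tracking error). *In every completed epoch,*
$$\mathbb E|g_k-\nabla J(\theta_k)|_\Theta\le CD_\Theta(\sigma/\rho)\sqrt{\alpha_k}+2T\varepsilon.$$

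**Lemma 6.2** (Transient cost). *For any adaptively chosen parameters $\psi_t$,*

$$\mathbb E\sum_{t=0}^{T-1}(J(\psi_t)-R_t)\le T\varepsilon+2n+\frac{Cn\sigma}\rho\,\mathbb E\sum_{t=1}^{T-1}\|\psi_t-\psi_{t-1}\|.$$

The proofs are in Appendices B.1 and B.2.

### 6.2 Expected regret

**Theorem 6.3** (Dimension-free regret). *Under Assumptions 1–4, for every $T\ge1$ and every initial population, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le T\epsilon_{\rm geom}+C(\kappa GD_\Theta)^{3/2}\,H^{1/2}\,(sb)^{3/4}\sqrt T.\tag{12}$$

*For fixed structural constants, this is $T\epsilon_{\rm geom}+O(\sqrt T\log^{3/4}(2T))$.*

The proof is in Appendix B.3. For comparison, the leading term in the explicit bound (109) of Chen et al. has order

$$(\kappa GD_\Theta)^{2}\,H\,s^{5/2}b^{2}\sqrt T.$$

The exponent $3/4$ has an informal explanation. Crossing $\Theta$ takes about $\sqrt n$ balls of radius $\rho$. Estimating the gradient to accuracy $\tau$ in one ball takes about $n/\tau^2$ interactions. Setting $n^{3/2}/\tau^2=T$ gives regret $\tau T=n^{3/4}\sqrt T$.

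### 6.3 Removing gradient domination

Intersect $\Theta$ with a grid to cover it by $N\le C(p)(GD_\Theta\sqrt n)^p$ compact convex cells of diameter at most $\rho$. A record collected anywhere in a cell evaluates every policy in that cell. Put

$$\bar\beta=\sqrt{3HN/T},\qquad\nu_j=3nN2^j/T,\qquad\beta_j=\bar\beta\,\nu_j^{-3/4}.$$

---

**Algorithm 2** Optimistic search over cells

Visit number $j=0,1,\dots$ to a cell collects $2^j$ records at one parameter in that cell. Stop after $T$ interactions.

1. Make visit $0$ to every cell, at an arbitrary parameter.
2. After visit $j$ to cell $i$, let $\hat J_{i,j}$ be the average of that visit's functions $\hat f$. Let $\theta_{i,j}$ maximize it over the cell, and give the cell the index $\hat J_{i,j}(\theta_{i,j})+\beta_j$.
3. Repeatedly visit a cell of largest current index, using its latest maximizer.

---

**Theorem 6.4** (Regret without gradient domination). *Under Assumptions 1–3 alone, Algorithm 2 satisfies*

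$$\mathbb E\,\mathrm{Reg}_T\le C(p)\sqrt{HNT}+3nN+HN\log_2(2T).\tag{13}$$

*For fixed $p$ and fixed structural constants, this is $O(\sqrt T\log^{p/4}(2T))$.*

The proof is in Appendix C. For $p\le7$, this rate is below $\sqrt T\log^2T$ even though Assumption 4 has been dropped. The computation is exponential in $p$.

## 7 Lower Bounds

Symbols introduced here are local to this section and Appendix D. Given $C_P\ge2$, the hard instances have memory length $n=\lfloor C_P\ln T/16\rfloor$ and constants

$$D=L_a=G=M=H_0=1,\quad L_\mu=1-1/C_P,\quad L_r=1/C_P,\quad L_u=L_\pi=L_B=0.\tag{14}$$

As usual for minimax bounds, the instance depends on $T$. The learner may know $F$ and observe $\mu_t$.

**Theorem 7.1** (Lower bound under gradient domination). *Let $T$ exceed an absolute constant, $2\le C_P\le T^{1/8}$, and $7\le d\le\lceil\ln n\rceil$. For every learner there is an instance with $p=d+1$ that satisfies Assumptions 1–4 with (14), $D_\Theta\le3$, $\kappa=500$, and $\epsilon_{\rm geom}=0$, on which*

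$$\mathbb E\,\mathrm{Reg}_T\ge c\,\frac{n^{3/4-3/d}}{d^{3/2}(\ln n)^{3/4}}\sqrt T.\tag{15}$$

Take $d=\lceil\ln n\rceil$ and compare with Theorem 6.3. The minimax regret $\mathcal R_T$ over instances with these constants and unrestricted dimension satisfies

$$\frac{c\,(C_P\log T)^{3/4}\sqrt T}{\log^{9/4}(C_P\log T)}\le\mathcal R_T\le C\,(C_P\log T)^{3/4}\sqrt T.$$

Any exponent below $3/4$ is already ruled out in a sufficiently large fixed dimension.

**Theorem 7.2** (Lower bound without gradient domination). *Fix $p\ge1$, $C_P=2$, and $\Theta=[-1,1]^p$. For all large $T$ and every learner, some instance satisfying Assumptions 1–3 with (14) has $\mathbb E\,\mathrm{Reg}_T\ge c(p)\sqrt T\log^{p/4}T$.*

The proofs are in Appendix D. We now describe the constructions.

### 7.1 A population that remembers recent actions

Let $\mathcal A=(\mathbb R/2\pi\mathbb Z)^p$, with $d_{\mathcal A}$ the largest coordinate arc distance divided by $\pi$. The policy ignores its observation:

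$$\pi_\theta(a)=\prod_{j=1}^p\frac{1+\lambda\cos(a_j-\theta_j)}{2\pi},\qquad\lambda=\frac1{2\sqrt p}.$$

Populations are point masses on $\mathcal Z=\mathcal A^n$. A point $z=(a^1,\dots,a^n)$ lists the last $n$ actions, most recent first, and $F$ inserts the new action and drops the oldest. The metric is

$$d_{\mathcal Z}(z,\tilde z)=\max_i(1-1/C_P)^{i-1}d_{\mathcal A}(a^i,\tilde a^i).$$

Define the circular mean $Y\in(-\pi,\pi]^p$ and a cutoff $\zeta\in[0,1]$ by

$$\omega_j=\frac1n\sum_{i=1}^n\exp(\sqrt{-1}\,a^i_j),\qquad Y_j=\arg\omega_j,\qquad\zeta=\min\Big\{1,\ \min_j\frac{4|\omega_j|}\lambda\Big\},$$

with $\arg0=0$. Let $\Phi$ be a Lipschitz function supported in $(-\pi,\pi)^p$, extended periodically. For an amplitude $\tau>0$, rewards are conditionally independent Bernoulli variables with mean $r=\frac12+\tau\zeta\Phi(Y)$.

**Lemma 7.3** (Realizing a smoothed objective). *Suppose that, for a small enough absolute $c$,*

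$$\tau\,p\,(\|\Phi\|_\infty+\mathrm{Lip}\,\Phi)\,T^{1/8}\le c/C_P.\tag{16}$$

*Then $r\in[\frac14,\frac34]$, and Assumptions 1–3 hold with (14). If $(\zeta,W)$ has the stationary law of $(\zeta,Y)$ under $\theta=0$, then*

$$J(\theta)=\tfrac12+\tau\bar\Phi(\theta),\qquad\bar\Phi(\theta)=\mathbb E[\zeta\,\Phi(\theta+W)].\tag{17}$$

*For $0<w\le1/2$,*

$$\Pr(\zeta<1\text{ or }\|W\|\ge w)\le4p\exp\big(-nw^2/(160p^2)\big).\tag{18}$$

### 7.2 A ridge with hidden turns

Write $y=(u,x)\in\mathbb R\times\mathbb R^d$, and take $\Theta=[-1,1]\times\{\|x\|\le1\}$. Set

$$w=30p\sqrt{\frac{\ln n}n},\quad\delta=n^{-3/(2d)},\quad L=\frac{2000w}\delta,\quad\ell=\frac{40L}\delta,\quad K=\Big\lfloor\frac1{2\ell}\Big\rfloor-1.$$

Since $7\le d\le\lceil\ln n\rceil$, we have $\ell\to0$ uniformly as $n\to\infty$. For large $n$, the probability in (18) is at most $n^{-3}$.

Let $\mathcal C$ be a maximal $5L$-separated subset of the ball of radius $\ell/8=5L/\delta$ about the origin in $\mathbb R^d$. Comparing volumes gives $|\mathcal C|\ge\delta^{-d}=n^{3/2}$. Put $x_0=0$, and draw nodes $x_1,\dots,x_{K+1}$ independently and uniformly from $\mathcal C$.

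With $u_i=i\ell$, let $\gamma$ interpolate the values $\gamma(u_i)=x_i$ linearly and be constant outside $[0,u_{K+1}]$. Then $\gamma$ is $\frac14$-Lipschitz and $u_{K+1}\le\frac12$. Define

$$\begin{aligned}
\Delta(y)&=\|x-\gamma(u)\|,\\
g_i(y)&=\|x-\gamma(\min\{u,u_i\})\|+|u-u_i|+7(u-u_i+2w)_+,\\
V_*&=u-\frac{\Delta^2}{10w}-\frac{40}w(\Delta-10w)_+,\\
V_0&=-10w-g_0,\\
V_i&=u_i-10w-g_i-\frac{40}w(g_i-L)_+\qquad(1\le i\le K).
\end{aligned}$$

The function $V_*$ is the ridge, and $V_0$ is a background that slopes toward its start. Each $V_i$ is a plateau around the $i$-th turn, which keeps the new direction from standing out.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to one for $\|y\|\le2$ and zero for $\|y\|\ge3$. Its first two derivatives are bounded by absolute constants. The hard instance is

$$\phi=\max\{V_*,V_0,\dots,V_K\},\qquad\Phi=\chi\phi.\tag{19}$$

**Lemma 7.4** (Exact gradient domination). *For large $n$ and every choice of nodes, $\bar\Phi$ satisfies (10) with $\kappa=500$ and $\epsilon_{\rm geom}=0$. Also, $\max_\Theta\bar\Phi\ge0.9$.*

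For $1\le i\le K$, let $\phi_i$ equal $\max\{V_*,V_0,\dots,V_i\}$ when $u\le u_i$, and $\max\{V_0,\dots,V_i\}$ otherwise. It depends only on $x_1,\dots,x_i$. Define the disjoint slabs $I_i=\{y:u_i<u\le u_i+L/10\}$.

**Lemma 7.5** (Information about later turns). *For every fixed $y$ with $\|y\|\le3$ and every $1\le i\le K$,*

$$\mathbb E\big[(\phi(y)-\phi_i(y))^2\mid x_1,\dots,x_i\big]\le4L^2\mathbf 1\{y\in I_i\}+C/|\mathcal C|,$$
$$\Pr\big(\Phi(y)>\tfrac12\mid x_1,\dots,x_i\big)\le1/|\mathcal C|.$$

Appendix D.4 uses these bounds to show that a successful learner needs about $(\tau L)^{-2}$ interactions at each of many turns.

## 8 Conclusion

Under gradient domination, the optimal dimension-free regret is $\sqrt T(\log T)^{3/4+o(1)}$. Without it, the rate for $p$ parameters is exactly $\sqrt T\log^{p/4}T$. In both cases the logarithm comes from the population's memory and persists when the dynamics are known.

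A factor $(\log\log T)^{9/4}$ remains between the dimension-free bounds. We also do not show that the exponents of $\kappa$ and $H$ in (12) are optimal.

## References

- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- A. Barakat, I. Fatkhullin, and N. He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. *ICML*, 2023.
- G. Brown, S. Hod, and I. Kalemaj. Performative prediction in a stateful world. *AISTATS*, 2022.
- D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.
- L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- C. Chen, C. Tang, L. Fang, and G. A. Hanasusanto. Steering the feedback loop: Policy gradients for online performative optimization. Preprint, 2026.
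- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Y. Dong, G. Wang, and S. Cui. Finite-time analysis of importance-corrected momentum actor-critic over a Markovian trajectory. arXiv:2610.33477, 2026.
- S. Ganesh and V. Aggarwal. Regret analysis of average-reward unichain MDPs via an actor-critic approach. *NeurIPS*, 2025.
- S. Ganesh, W. U. Mondal, and V. Aggarwal. Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. *AISTATS*, 2025.
- Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.
- F. Huang, S. Gao, J. Pei, and H. Huang. Momentum-based policy gradient methods. *ICML*, 2020.
- M. Papini, A. M. Metelli, L. Lupo, and M. Restelli. Optimistic policy optimization via multiple importance sampling. *ICML*, 2019.
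- J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
- M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank–Wolfe. *AISTATS*, 2020.

## A Moments and bias of the estimator

We use the following consequence of Burkholder's inequality (Burkholder, 1988). For $q\ge2$, martingale differences $d_i$ in a Hilbert space satisfy

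$$\Big\|\sum_id_i\Big\|_q\le(q-1)\Big(\sum_i\|d_i\|_q^2\Big)^{1/2}.$$

### A.1 Reward sums and likelihood ratios

**Lemma A.1.** *Under a fixed policy $\pi_\theta$, from any history, a sum $\Sigma$ of $N$ consecutive terms $R_t-J(\theta)$ satisfies $\|\Sigma\|_q\le C(q)\sqrt{HN}$.*

*Proof.* If $N\le H$, use $|\Sigma|\le N$. Otherwise cut the sum into at most $2N/H$ blocks of length at most $H$. Consider the conditional expectations of $\Sigma$ at the block boundaries.

By (3), the first has magnitude at most $H$. Each increment consists of one block sum and two conditional expectations of remaining sums, so it has magnitude at most $3H$. Burkholder's inequality gives $\|\Sigma\|_q\le H+3(q-1)H\sqrt{2N/H}$. ∎

Now consider $2n$ steps under $\pi_\vartheta$ from $x$. The populations are functions of $x$ and the past actions. Hence $\Lambda(\theta)$ is the likelihood ratio of the observation–action sequence under $\pi_\theta$ relative to $\pi_\vartheta$.

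The conditional mean of $\Lambda(\theta)$ given $\mathcal H_{t+1}$ is the product of its factors through time $t$. This product is determined before $R_t$ is drawn, so (1) allows us to replace $R_t$ by $r(\mu_t,A_t)$. Therefore

$$\mathbb E_x^\vartheta\Lambda(\theta)=1,\qquad\mathbb E_x^\vartheta[R_t\Lambda(\theta)]=(P_\theta^t\bar r_\theta)(x).\tag{20}$$

With $S=\sum_t\nabla\log\pi_\theta(A_t\mid\hat\mu_t)$,

$$\nabla\Lambda=\Lambda S,\qquad\nabla^2\Lambda=\Lambda(SS^\top+\nabla S),\qquad\|\nabla S\|\le2nG^2.\tag{21}$$

These derivatives are bounded for fixed $n$, so (20) can be differentiated twice under the expectation. Under $\pi_\theta$, the score $S$ is a sum of $2n$ martingale differences bounded by $G$. Thus $(\mathbb E^\theta_x\|S\|^q)^{1/q}\le C(q)/\rho$.

### A.2 Proof of Proposition 5.1

The statements about means follow from (20), because $\hat J$ is fixed at the end of the baseline segment.

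The tapered return is a convex combination of averages over windows of length $n$. Lemma A.1 and the triangle inequality give

$$\|\bar R-J(\vartheta)\|_q+\|\hat J-J(\vartheta)\|_q\le C(q)\sigma.$$

Let $\|\theta-\vartheta\|\le\rho$. Each one-step log-likelihood ratio lies in $[-n^{-1/2},n^{-1/2}]$ and has nonpositive conditional mean under $\pi_\vartheta$. Hoeffding's lemma, applied at each of the $2n$ steps, gives $\mathbb E^\vartheta_x\Lambda^q\le e^{q^2}$.

For any function $X$ of the observations and actions, Cauchy–Schwarz gives

$$\mathbb E_x^\vartheta[\Lambda^q|X|^q]\le(\mathbb E_x^\vartheta\Lambda^{2q-1})^{1/2}(\mathbb E_x^\theta|X|^{2q})^{1/2}.$$

Take $X=\|S\|$ and $X=\|S\|^2+2nG^2$. By (21),

$$\|\Lambda\|_q+\rho\|\nabla\Lambda\|_q+\rho^2\|\nabla^2\Lambda\|_q\le C(q).$$

Hölder's inequality in (6) proves (8). For (9), take $\vartheta=\theta$ and apply the same bounds to $\nabla^jf_x(\theta)=\mathbb E_x^\theta[(\bar R-J(\theta))\nabla^j\Lambda(\theta)]$ for $j=1,2$. ∎

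### A.3 Proof of Proposition 5.2

Let $f^{(j)}$ be the function (7) with $b$ replaced by $j$ and $n$ by $sj$. By (4), $|f^{(j)}-J|\le DL_02^{-j}$. At $j=b$ this proves the first claim. Since $\bar R\in[0,1]$, (21) also gives $\|\nabla^2f^{(j)}\|\le4sjG^2$.

Fix $\theta,v\in\Theta$, and set $e_j(t)=(f^{(j+1)}-f^{(j)})(\theta+t(v-\theta))$ for $t\in[0,1]$. Then

$$|e_j|\le2DL_02^{-j},\qquad|e_j''|\le12sjG^2D_\Theta^2.$$

For $j\ge b$, apply Taylor's formula with step $2^{-j/2}\le\frac12$, in a direction that stays in $[0,1]$. This gives

$$|e_j'|\le(4DL_0+6sjG^2D_\Theta^2)2^{-j/2}.$$

The series of derivatives converges uniformly, so

$$|\langle\nabla J(\theta)-\nabla f_x(\theta),v-\theta\rangle|\le\sum_{j\ge b}|e_j'(0)|\le C(DL_0+sG^2D_\Theta^2)2^{-b/3}\le CT^{-3}.$$

Applying this to two points $v,v'$ bounds the seminorm. ∎

## B Proof of the dimension-free regret bound

### B.1 Proof of Lemma 6.1

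Write $g_k=(1-\alpha_k)g_{k-1}+d_k$, where

$$d_k=\alpha_k\nabla\hat f_k(\theta_{k-1})+\big[\nabla\hat f_k(\theta_k)-\nabla\hat f_k(\theta_{k-1})\big].$$

By (11), the segment from $\theta_{k-1}$ to $\theta_k$ has length at most $\rho\alpha_k$. Integrating the Hessian bound in (8) along it gives $\mathbb E\|d_k\|^2\le A^2\alpha_k^2$, where $A=C\sigma/\rho$.

Let $\bar d_k$ be the conditional mean of $d_k$ at the end of the baseline segment of epoch $k$. By Propositions 5.1 and 5.2, it differs from $\nabla J(\theta_k)-(1-\alpha_k)\nabla J(\theta_{k-1})$ by at most $2\varepsilon$ in $|\cdot|_\Theta$. Since there are at most $T$ epochs,

$$g_k-\nabla J(\theta_k)=X_k+B_k,\qquad|B_k|_\Theta\le2T\varepsilon,\qquad X_k=(1-\alpha_k)X_{k-1}+d_k-\bar d_k,$$

with $X_{k_0-1}=0$. Conditional centering gives

$$\mathbb E\|X_k\|^2\le(1-\alpha_k)^2\mathbb E\|X_{k-1}\|^2+A^2\alpha_k^2.$$

We have $\alpha_{k_0}=1$ and $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$ for $k>k_0$. Induction therefore yields $\mathbb E\|X_k\|^2\le A^2\alpha_k$, which proves the lemma. ∎

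### B.2 Proof of Lemma 6.2

Define $h_\theta=\sum_t\Pr(U>t)P_\theta^t\bar r_\theta$, which takes values in $[0,2n]$. Telescoping gives

$$h_\theta(x)-(P_\theta h_\theta)(x)=\bar r_\theta(x)-f_x(\theta).$$

By (20) and the zero mean of $S$,

$$\nabla h_\theta(x)=\mathbb E_x^\theta\Big[S\sum_t\Pr(U>t)(R_t-J(\theta))\Big].$$

The inner sum is a mixture of centered reward sums of length less than $2n$. Lemma A.1 and Cauchy–Schwarz give $\|\nabla h_\theta(x)\|\le Cn\sigma/\rho$. Along the trajectory,

$$\mathbb E\sum_{t=0}^{T-1}(f_{\mu_t}(\psi_t)-R_t)=\mathbb E[h_{\psi_{T-1}}(\mu_T)-h_{\psi_0}(\mu_0)]+\sum_{t=1}^{T-1}\mathbb E[h_{\psi_{t-1}}(\mu_t)-h_{\psi_t}(\mu_t)].$$

Bound the first term by $2n$ and the sum by the gradient estimate. Proposition 5.2 replaces $f_{\mu_t}$ by $J$ at a total cost of $T\varepsilon$. ∎

### B.3 Proof of Theorem 6.3

If $T<3n$, then $\mathrm{Reg}_T\le T\le\sqrt{3nT}$, which implies (12). Otherwise the number $K$ of epochs, including a final incomplete one, is at most $T/n$.

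*Progress in one epoch.* The choice of $v_k$ gives

$$\langle\nabla J(\theta_k),v_k-\theta_k\rangle\ge\mathcal G(\theta_k)-|g_k-\nabla J(\theta_k)|_\Theta.$$

Apply Taylor's formula to $f_x$ for any fixed $x$, using (9) and (11). Transferring the result to $J$ by Proposition 5.2 yields

$$J(\theta_{k+1})\ge J(\theta_k)+\eta_k\mathcal G(\theta_k)-\eta_k|g_k-\nabla J(\theta_k)|_\Theta-C\sigma\alpha_k^2-3\varepsilon.$$

Let $z_k=\mathbb E[J^*-J(\theta_k)]-\epsilon_{\rm geom}$. By (10), (11), and Lemma 6.1,

$$z_{k+1}\le\frac{k-1}{k+1}z_k+C\sigma(k_0/k)^{3/2}+5T\varepsilon.$$

*Solving the recursion.* Multiply by $k(k+1)$ and sum over the at most $T$ preceding epochs:

$$k(k-1)z_k\le k_0^2(z_{k_0})_++C\sigma k_0^{3/2}k^{3/2}+10k^2T^2\varepsilon.$$

By (9) and Proposition 5.2, $z_{k_0}\le CD_\Theta\sigma/\rho+2\varepsilon\le C\sigma k_0+2\varepsilon$. Since $k\ge k_0\ge2$, it follows that

$$z_k\le C\sigma k_0^{3/2}k^{-1/2}+C/T.$$

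*Summing the regret.* Each epoch uses at most $3n$ steps, and $n\sigma\sqrt K\le\sqrt{HT}$. Hence

$$\mathbb E\sum_{t=0}^{T-1}(J^*-J(\psi_t))\le T\epsilon_{\rm geom}+Ck_0^{3/2}\sqrt{HT}.$$

By (11), the total parameter variation is at most $\rho\sum_k\sqrt{\alpha_k}\le2\rho\sqrt{k_0K}$. Lemma 6.2 bounds the transient cost by $C+2n+C\sqrt{k_0HT}$. Finally, $n\le\sqrt{nT}$ and $k_0\le3\kappa GD_\Theta\sqrt n$, which proves (12). ∎

## C Proof of the bound without gradient domination

*Uniform error in a cell.* Let $Z_{i,j}$ be the supremum of $|\hat J_{i,j}-J|$ over cell $i$, and set it to zero if that visit is not completed. We claim that

$$\|Z_{i,j}\|_4\le C(p)\sigma2^{-j/2}=C(p)\bar\beta\nu_j^{-1/2}.\tag{22}$$

We use the standard chaining bound (van der Vaart and Wellner, 1996, Corollary 2.2.5). Suppose a continuous process $X$ on a subset of $\mathbb R^p$ of diameter at most $\rho$ satisfies

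$$\|X(\theta)\|_q\le A,\qquad\|X(\theta)-X(\theta')\|_q\le A\|\theta-\theta'\|/\rho$$

for some $q>p$. Then $\|\sup|X|\|_q\le C(p,q)A$.

Condition on the history at the start of the visit, which determines whether it will be completed. Let $X$ be the average of $\hat f-f_x$ over its $2^j$ records, with $x$ the population after each record's baseline segment. By Proposition 5.1, the summands are martingale differences.

Burkholder's inequality and (8), integrated along segments in the convex cell, verify both conditions with $q=p+3$ and $A=C(p)\sigma2^{-j/2}$. The remaining bias is $\varepsilon\le C\sigma2^{-j/2}$, because $n2^j\le T$. This proves (22).

*Optimism.* Let cell $i^*$ contain a maximizer of $J$, and put $E=\max_j(Z_{i^*,j}-\beta_j)_+$. The index of that cell is always at least $J^*-E$. If cell $i$ receives visit $j+1$, its index was largest, so

$$J^*-J(\theta_{i,j})\le E+2\bar\beta+(Z_{i,j}-\bar\beta)_++(\beta_j-\bar\beta)_+.\tag{23}$$

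For $z\ge0$ and $\beta>0$, we have $(z-\beta)_+\le\min\{z,z^4/\beta^3\}$. The numbers $\nu_j$ double with $j$, so (22) gives

$$\mathbb E[E]\le C(p)\bar\beta\sum_j\min\{\nu_j^{-1/2},\nu_j^{1/4}\}\le C(p)\bar\beta.$$

*Summation.* The first two terms in (23) contribute at most $C(p)T\bar\beta$ to the expected stationary shortfall. Visit $j+1$ lasts at most $2\nu_jT/N$ steps. Summed over all cells, the other two terms contribute at most

$$C(p)T\bar\beta\sum_j\big[\min\{\nu_j^{1/2},\nu_j^{-1}\}+\nu_j^{1/4}\mathbf 1\{\nu_j\le1\}\big]\le C(p)T\bar\beta.$$

The initial visits contribute at most $3nN$. There are at most $N\log_2(2T)$ visits, and the length of each is fixed when it starts. By (3), each has expected transient cost at most $H$. Since $T\bar\beta=\sqrt{3HNT}$, this proves Theorem 6.4. ∎

## D Proofs of the lower bounds

### D.1 Proof of Lemma 7.3

*Policy and dynamics.* Each score coordinate is at most $\lambda/(1-\lambda)\le p^{-1/2}$ in magnitude. The log-density Hessian is diagonal, with entries $-\lambda(\cos t+\lambda)/(1+\lambda\cos t)^2$ at $t=a_j-\theta_j$. Since $|\cos t+\lambda|\le1+\lambda\cos t$, these entries have magnitude at most one. Thus $G=M=1$ are valid, and $L_\pi=L_B=0$.

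The definition of the metric gives $D=L_a=1$ and $L_\mu=1-1/C_P$. The action law does not depend on the population, so $P_\theta$ contracts Lipschitz seminorms by $L_\mu$. The Neumann series then gives Assumption 3.

*Reward.* Suppose two populations have $\max_j|\omega_j-\omega_j'|\le t$. Then $|\zeta-\zeta'|\le4t/\lambda$. When $\zeta>0$, the arc distance between $Y_j$ and $Y_j'$ is at most $\pi t/|\omega_j|$, while $\zeta\le4|\omega_j|/\lambda$. Therefore

$$|\zeta\Phi(Y)-\zeta'\Phi(Y')|\le\frac{4t}\lambda\big(\|\Phi\|_\infty+\pi\sqrt p\,\mathrm{Lip}\,\Phi\big).$$

We may take $t=\pi L_\mu^{-n}d_{\mathcal Z}(z,z')$, and $L_\mu^{-n}\le e^{2n/C_P}\le T^{1/8}$. So (16) gives $L_r\le1/C_P$ and $r\in[\frac14,\frac34]$. The reward does not depend on the current action, so $L_u=0$.

*Objective.* In stationarity the stored actions are independent draws from $\pi_\theta$. Translating all of them by $\theta$ preserves $\zeta$ and, when $\zeta>0$, translates $Y$ by $\theta$. This proves (17).

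At $\theta=0$ we have $\mathbb E\omega_j=\lambda/2$. Hoeffding's inequality for the real and imaginary parts gives $\Pr(|\omega_j-\lambda/2|\ge t)\le4e^{-nt^2/4}$. Take $t=w/(2\pi p)\le\lambda/4$. If none of these $p$ events occurs, then $\zeta=1$ and $|W_j|<\pi t/\lambda=w/\sqrt p$ for every $j$. This proves (18). ∎

### D.2 Proof of Lemma 7.4

*Basic properties.* Since $g_i\ge|u-u_i|$, every $V_i$ with $i\ge0$ is at most $u-10w$. Hence

$$\phi\le u,\qquad\text{and}\qquad\phi=u-\frac{\Delta^2}{10w}\quad\text{when }\Delta\le10w.\tag{24}$$

For $\|y\|\le3$ and small $w$, we have $V_0\ge-28$. On this ball, therefore, $-28\le\phi_i\le\phi\le3$, and the steep terms in $V_*$ and $V_i$ give

$$V_*\ge V_0\ \Rightarrow\ \Delta\le11w,\qquad V_i\ge V_0\ \Rightarrow\ g_i\le2L\quad(i\ge1).\tag{25}$$

Also $\mathrm{Lip}\,\Phi\le C/w$.

Fix $\theta=(\bar u,\bar x)\in\Theta$, and let $B$ be the open ball of radius $w$ around it. On $B$ we have $\Phi=\phi$, and $\gamma(u)-x$ is within $2w$ of its value at $\theta$. The function $\bar\Phi$ is smooth, being the integral of a bounded function against a smooth density. If $\phi$ increases at rate at least $a\geq 0$ along a vector $v$ throughout $B$, then (17) and (18) give

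$$\langle\nabla\bar\Phi(\theta),v\rangle\ge(1-n^{-3})a-C\|v\|n^{-3}/w.\tag{26}$$

The error vanishes as $n\to\infty$, since $w\ge n^{-1/2}$.

Write $\mathcal G$ for the Frank–Wolfe gap of $\bar\Phi$ at $\theta$, and put $\Gamma=\max_\Theta\bar\Phi-\bar\Phi(\theta)\le56$. We show that $\Gamma\le500\,\mathcal G$ in four cases.

*Case 1: $\bar u<-\frac12$.* Here $\gamma=0$ on $B$, and every piece in (19) increases at rate at least one along $v=(1,0)$. Since $\theta+v\in\Theta$, (26) gives $\mathcal G\ge\frac12$.

*Case 2: $\bar u\ge-\frac12$ and $\Delta(\theta)>8w$.* Let $e$ be the unit vector from $\bar x$ toward $\gamma(\bar u)$, and take $v=(-1,4e)$. On $B$ we have $\Delta\ge6w$, and the unit vector from $x$ toward $\gamma(u)$ has inner product at least $\frac34$ with $e$. Thus $\Delta$ changes along $v$ at rate at most $-3+\frac14=-\frac{11}4$. It follows that $V_*$ increases at rate at least $-1+\frac65\cdot\frac{11}4>\frac74$.

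Next we bound the rate of change of $g_i$, for any $i\ge0$.

- If $\bar u\le u_i-w$, the first term of $g_i$ equals $\Delta$ on $B$. The rate is at most $-\frac{11}4+1+0=-\frac74$.
- Otherwise $u>u_i-2w$ on $B$. The rate is at most $(4+\frac14)+1-7=-\frac74$.

Every piece, and hence their maximum, increases at rate at least $\frac74$. The point $\bar x+e/2$ lies on the segment from $\bar x$ to $\gamma(\bar u)+e/2$, so it is in the unit ball. Thus $\theta+v/8\in\Theta$, and (26) gives $\mathcal G\ge\frac18$. Hence $\Gamma\le448\,\mathcal G$.

*Case 3: $\Delta(\theta)\le8w$ and $\bar u\le1-w$.* By (24), $\phi$ increases along $(1,0)$ at rate at least $1-2\cdot\frac14=\frac12$ on $B$. So $\mathcal G\ge(1-\bar u)/4$. Also, (24) and (18) give

$$\max_\Theta\bar\Phi\le1+w+Cn^{-3},\qquad\bar\Phi(\theta)\ge\bar u-11w-Cn^{-3}.$$

Therefore $\Gamma\le1-\bar u+13w\le56\,\mathcal G$. The lower estimate on $\bar\Phi$ holds whenever $\Delta(\theta)\le8w$. At $(1,x_{K+1})$ it proves $\max_\Theta\bar\Phi\ge0.9$.

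*Case 4: $\theta\in\mathcal E=[1-w,1]\times\{\|x-x_{K+1}\|\le8w\}$.* This convex set contains all remaining points. It also contains a maximizer $(u^*,x^*)$, because the gap is positive elsewhere. Within distance $w$ of $\mathcal E$, the function $\Phi$ equals the quadratic

$$\phi^\circ(y)=u-\|x-x_{K+1}\|^2/(10w).$$

As in (26), this gives $\partial_u\bar\Phi\in[\frac12,\frac32]$ on $\mathcal E$.

We claim that $\bar\Phi$ is concave in $x$ on $\mathcal E$. Split $\Phi=\chi\phi^\circ+\chi(\phi-\phi^\circ)$. The first part is smooth with Hessian bounded by $C/w$. Its contribution to $\nabla_x^2\bar\Phi$ is therefore at most

$$\Big(-\frac{1-n^{-3}}{5w}+\frac{Cn^{-3}}w\Big)I.$$

The second part is bounded by $C/w$ and vanishes within distance $w$ of $\mathcal E$. For its contribution we differentiate the joint density of the $n$ stored actions, as in (21). The score and the log-density Hessian both have norm at most $n$. This contribution thus has norm at most $(C/w)n^{-3}(n^2+n)$, which proves the claim for large $n$.

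Consequently,

$$\Gamma\le\tfrac32(1-\bar u)+\bar\Phi(\bar u,x^*)-\bar\Phi(\bar u,\bar x)\le\tfrac32(1-\bar u)+\langle\nabla_x\bar\Phi(\theta),x^*-\bar x\rangle\le4\,\mathcal G.\qquad∎$$

### D.3 Proof of Lemma 7.5

Fix $y=(u,x)$ and condition on $x_1,\dots,x_i$. We exclude two unlikely events.

*A later plateau reaches the background.* Suppose $V_j(y)\ge V_0(y)$ for some $j>i$. By (25), $g_j(y)\le2L$, so $|u-u_j|\le2L$ and $\|x-x_j\|\le2L$. The first condition allows at most one $j$. The second allows at most one value of $x_j\in\mathcal C$. This event has probability at most $1/|\mathcal C|$.

*The ridge reaches the background beyond the slab.* Suppose $u>u_i+L/10$ and $V_*(y)\ge V_0(y)$, so that $\|x-\gamma(u)\|\le11w$. In the interpolation defining $\gamma(u)$, some node $x_j$ with $j>i$ has coefficient at least $L/(10\ell)=\delta/400$. With the other nodes fixed, changing $x_j$ moves $\gamma(u)$ by at least $5L\delta/400=25w$. At most one value of $x_j$ is therefore possible, and this event also has probability at most $1/|\mathcal C|$.

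Outside these events, $\phi(y)\ne\phi_i(y)$ requires $y\in I_i$ and $\Delta(y)\le11w$. In that case

$$g_i(y)\le11w+\frac L{40}+\frac L{10}+7\Big(\frac L{10}+2w\Big)\le L.$$

Thus $\phi_i(y)\ge u_i-10w-L$, while $\phi(y)\le u_i+L/10$. Their difference is at most $2L$. Since it is always at most $31$, the first claim follows.

Finally, every $V_j$ with $j\ge0$ is at most $\frac12$. So $\Phi(y)>\frac12$ forces $\phi(y)=V_*(y)$, $u>\frac12$, and $\|x-x_{K+1}\|\le11w$. This allows at most one value of $x_{K+1}$. ∎

### D.4 Proof of Theorem 7.1

Use (19) with $\tau=c_0\sqrt{K/T}/L$, where $c_0\le1$ is a small absolute constant. We have

$$K/L^2\le w^{-3}\le n^{3/2}\le|\mathcal C|.\tag{27}$$

The left side of (16), multiplied by $C_P$, is at most $Cp\,n^{5/4}T^{-1/4}$. This tends to zero because $n\le T^{1/8}\ln T$ and $p\le2+\ln n$. By Lemmas 7.3 and 7.4, every choice of nodes gives an admissible instance.

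*Comparison laws.* Fix a learner and an initial population. Let $\mathbb P$ be the joint law of the nodes and the interaction, and let $Y_t$ be the circular mean at time $t$. Write $N_i(t)$ for the number of times $t'\le t$ with $Y_{t'}\in I_i$. For $1\le i\le K$, define two more laws with the same prior on the nodes and the same learner.

- Under $\mathbb P_i$, rewards always use $\chi\phi_i$ in place of $\Phi$.
- Under $\mathbb P_i'$, the reward at time $t$ uses $\Phi$ if $N_i(t)\le2T/K$, and $\chi\phi_i$ otherwise.

These laws serve only for comparison and need not satisfy the assumptions. The laws $\mathbb P$ and $\mathbb P_i'$ agree on the event $E_i=\{N_i(T-1)\le2T/K\}$.

Under $\mathbb P_i$, the nodes after $x_i$ are independent of the interaction and of $x_1,\dots,x_i$. Two Bernoulli laws with means in $[\frac14,\frac34]$ have divergence at most six times their squared difference in means. The chain rule, Lemma 7.5, and (27) give

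$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_i')\le6\tau^2\Big(4L^2\,\frac{2T}K+\frac{CT}{|\mathcal C|}\Big)\le Cc_0^2.$$

By Pinsker's inequality, we may fix $c_0$ so that the total variation distance is at most $1/100$.

*The learner rarely succeeds.* Let $\mathcal S$ be the event that $\Phi(Y_t)>\frac12$ at more than $T/20$ times. Lemma 7.5 and Markov's inequality give $\mathbb P_i(\mathcal S)\le20/|\mathcal C|$. For large $n$, therefore,

$$\mathbb P(\mathcal S\cap E_i)=\mathbb P_i'(\mathcal S\cap E_i)\le\frac{20}{|\mathcal C|}+\frac1{100}\le\frac1{40}.$$

The slabs are disjoint, so at least $K/2$ of the events $E_i$ occur on every trajectory. Summing over $i$ gives $\mathbb P(\mathcal S)\le1/20$. The expected number of times with $\Phi(Y_t)>\frac12$ is thus at most $T/10$.

*Regret.* At those times the mean reward is at most $\frac12+3\tau$. At all other times it is at most $\frac12+\tau/2$. Since $J^*\ge\frac12+0.9\tau$, the expected regret averaged over the nodes is at least

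$$(0.4-0.25)\tau T\ge c\,\frac{\sqrt{KT}}L\ge c\,\delta^2w^{-3/2}\sqrt T.$$

Some choice of nodes has at least this expected regret. Substituting $\delta$ and $w$ gives (15). ∎

### D.5 Proof of Theorem 7.2

Take $w=C(p)/\sqrt n$, with $C(p)$ large enough that the bound in (18) is at most $\frac12$. For large $T$, there are $N\asymp n^{p/2}$ points $y_i\in\Theta$ whose balls of radius $2w$ are disjoint, with implied constants depending on $p$. Define

$$\Phi_i(y)=\min\{1,(2-\|y-y_i\|/w)_+\},\qquad\tau=\tfrac1{16}\sqrt{N/T}.$$

Condition (16) holds for large $T$. By (17), instance $i$ has $J^*\ge\frac12+\tau/2$.

Run the learner with $\Phi=0$. For some $i$, the expected number of times that $Y_t$ lies in the $i$-th ball is at most $T/N$. The divergence from this law to the law of instance $i$ is at most $6\tau^2T/N=6/256$.

By Pinsker's inequality, the expected number of such times in instance $i$ is at most $T/N+T/8\le T/4$. The mean reward is at most $\frac12+\tau$ at those times and equals $\frac12$ otherwise. Hence

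$$\mathbb E\,\mathrm{Reg}_T\ge\tau T/4\ge c(p)\sqrt T\log^{p/4}T.\qquad∎$$
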